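# Root-n inference with interpolating splines in the partially linear model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existing distribution theory for spline estimators of the linear coefficient in a partially linear model requires the fit to leave a positive fraction of the residual degrees of freedom. We determine what happens at smaller penalties, down to exact interpolation of the noisy data. We assume a scalar regressor of interest, $d$ controls with density bounded above and below on a cube, heteroskedastic errors with four moments, and nuisance functions whose Hölder exponents sum to more than $d/2$. The penalty has order $m>d/2$, with $m\le2$ if $d=1$. The fit is a smoothing spline, or a penalized B-spline with many more than $n^2$ basis functions. We obtain the exact convergence rate for every undersmoothing penalty sequence. The penalized least squares estimator is root-$n$ consistent at interpolation if and only if it is so uniformly over all undersmoothing penalties. This holds exactly when $d\ge3$ for the smallest admissible $m$, and exactly when $d\ge5$ for larger $m$. In these dimensions we give valid confidence intervals that involve no smoothing parameter. We also find the exact range of penalties on which the Gaussian approximation holds for all error distributions. The proofs rest on sharp bounds for the largest eigenvalues of the penalization matrix at random design points.

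*AMS subject classifications:* 62E20, 62F12, 62G08, 62G20.

*Keywords:* Semilinear model; Smoothing splines; Interpolation; Many covariates; Asymptotic normality.

## 1. Introduction

In the partially linear model, an outcome $y$ depends on a regressor of interest $x$ and on controls $z\in\mathbb R^d$ through

$$\mathrm E(y|x,z)=x\theta+g(z).$$

A leading use is program evaluation, where $x$ is a treatment, $z$ collects many confounders, and $g$ is a nuisance. One would like conclusions about $\theta$ to depend as little as possible on how $g$ is smoothed.

With this aim, Holland [13] studied multivariate penalized splines in this model, letting both the number of knots and the penalty $\lambda$ vary with the sample size. That theory requires the number of basis functions to be $o(n)$. The simulations in [13] go well outside this range. There, fits close to interpolation give poor coverage and very large mean squared errors, and generalized cross-validation does not always avoid such errors.

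Too much smoothing is known to bias the estimator of $\theta$. We ask whether too little smoothing does any harm, and whether $\theta$ needs any smoothing at all. As $\lambda\downarrow0$, penalized least squares selects the value of $\theta$ for which the numbers $y_i-x_i\theta$ can be interpolated with the least roughness. The estimate of $g$ then reproduces all of the noise.

The answer depends on the dimension, and many controls help. We consider the penalized least squares estimator $\hat\theta_1$ and the residual-on-residual estimator $\hat\theta_2$. The penalty has order $m>d/2$, and the spline space is rich enough to separate the design points. Table 1 summarizes the results, which hold under Assumptions 1–3 below.

**Table 1.** Dimensions in which the penalty may be arbitrarily small or zero. Each condition is necessary and sufficient. For $d=1$, only $m\le2$ is covered.

| Estimator | Penalty order | Root-$n$ consistency | Studentized normality for all error laws |
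|---|---|---|---|
| $\hat\theta_1$ | $m=\lfloor d/2\rfloor+1$ | $d\ge3$ | $d\ge3$ |
| $\hat\theta_1$ | larger $m$ | $d\ge5$ | $d\ge4$ |
| $\hat\theta_2$ | $m=\lfloor d/2\rfloor+1$ | $d=5$ or $d\ge7$ | $d=5$ or $d\ge7$ |
| $\hat\theta_2$ | larger $m$ | $d\ge9$ | $d\ge8$ |

In the root-$n$ dimensions, the rate holds uniformly over all penalties below a ceiling set by the bias. It therefore holds for any data-driven choice in that range. In the other dimensions we give the exact rate, which ranges from $\sqrt{\ln n/n}$ to inconsistency. The only smoothness needed is that the Hölder exponents of $g$ and $\mathrm E(x|z)$ be positive and sum to more than $d/2$. The design density need not be smooth.

Section 2 defines the model and the estimators. Section 3 describes the top of the spectrum of the penalization matrix. Section 4 derives the rates and the inference results, and extends them to thin-plate splines and Matérn kernels. Appendix A contains the proofs.

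### 1.1. Related literature

The estimator $\hat\theta_1$ is the partial spline of Heckman [12] and Rice [18], and $\hat\theta_2$ follows Speckman [21]. Donald and Newey [8] treat series estimators. Holland [13] brings the two-sequence asymptotics of Claeskens et al. [7] to this model. In all of these papers the fit uses a vanishing fraction of the degrees of freedom.

The closest work is that of Cattaneo et al. [5,6] and Jochmans [15], who allow a fixed fraction smaller than one. We allow the fraction to tend to one or to equal one. Our aim resembles that of the small-bandwidth asymptotics in [4]. Our smoothness condition is the one that series estimators need when they use of order $n$ terms. Robins et al. [19] show that root-$n$ estimation of the closely related expected conditional covariance is impossible below it.

Difference-based estimators [26] already show that $\theta$ can be estimated without a consistent estimate of $g$. Their weights are chosen by the analyst. The weights of a spline are dictated by the design and turn out to be heavy-tailed, which is the source of the thresholds in Table 1. Recent structure-agnostic results for this model [10,14] bound the error in terms of the approximation and estimation errors of the nuisance learners. Interpolating linear regressions in causal inference are considered in [22]. Rakhlin and Zhai [17] and Buchholz [3] prove that interpolation with Laplace and related Sobolev kernels is inconsistent for the regression function in fixed dimension.

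We borrow three ideas. Building interpolants from nearest-neighbor bumps comes from [3,17]. The cut-off argument for exponential decay is familiar from scattered data approximation [11]. Our standard errors combine nearest-neighbor differences [1] with leave-out products [16].

### 1.2. Notation

The letters $c$ and $C$ denote positive constants that may change from line to line. We write $a_n\asymp_p b_n$ if $a_n/b_n$ and $b_n/a_n$ are both $O_p(1)$, and "w.p.a.1" for "with probability approaching one". The norm $\|\cdot\|$ is the Euclidean or operator norm. Inequalities between symmetric matrices refer to quadratic forms. The class $\mathcal C^\alpha$ consists of the functions whose derivatives of order $\lceil\alpha\rceil-1$ are Hölder with exponent $\alpha-\lceil\alpha\rceil+1$. The $L^2$ Sobolev space of order $m$ is $H^m$, and

$$J_U(s)=\int_U\sum_{|\ell|=m}\{\partial^\ell s(z)\}^2\,dz .$$

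We drop $U$ when it is the whole domain.

## 2. Model, estimators, and other preliminaries

We observe $(y_i,x_i,z_i)$, $i=1,\dots,n$, with $x_i$ scalar and

$$y_i=x_i\theta+g(z_i)+\varepsilon_i,\quad \mathrm E(\varepsilon_i|x_i,z_i)=0,\qquad x_i=h(z_i)+\nu_i,\quad \mathrm E(\nu_i|z_i)=0 .$$

Let $\sigma_i^2=\mathrm E(\varepsilon_i^2|x_i,z_i)$. The symbols $y,x,\varepsilon,\nu$ denote the corresponding $n$-vectors, and $Z=(z_1,\dots,z_n)$.

**Assumption 1.** (a) The observations are i.i.d., and $z_i$ has a density on $\mathcal Z=[0,1]^d$ that is bounded and bounded away from zero.

(b) $\mathrm E(\varepsilon_i^4|x_i,z_i)$ and $\mathrm E(\nu_i^4|z_i)$ are bounded, and $\sigma_i^2$ and $\mathrm E(\nu_i^2|z_i)$ are bounded away from zero.

As in [13], the criterion is

$$\sum_{i=1}^n\{y_i-x_i\vartheta-s(z_i)\}^2+\lambda J(s),\qquad \vartheta\in\mathbb R,\ s\in\mathcal S_n. \tag{1}$$

**Assumption 2.** (a) $m>d/2$ is an integer, and $m\le2$ if $d=1$.

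(b) Either $\mathcal S_n=H^m(\mathcal Z)$, or $\mathcal S_n$ is the space of tensor-product splines of fixed order $r\ge m+1$ with simple knots at spacings of order $1/k_n$, where $k_n^d/n^2\to\infty$.

Part (b) places us at the smoothing-spline end of the two-sequence asymptotics. We do not treat smaller numbers of knots.

**Assumption 3.** $g\in\mathcal C^{\alpha_g}(\mathcal Z)$ and $h\in\mathcal C^{\alpha_h}(\mathcal Z)$, where $\alpha_g,\alpha_h\in(0,m]$ and $\alpha_g+\alpha_h>d/2$.

Since $m>d/2$, any exponent larger than $m$ can be replaced by $m$. Define

$$\gamma=m-d/2,\qquad \tau=\lambda n^{2\gamma/d},\qquad \bar\lambda_n=n^{1-m/(\alpha_g+\alpha_h)} .$$

We call a deterministic sequence $\lambda_n\ge0$ *undersmoothing* if $\lambda_n=o(\bar\lambda_n)$. This includes $\lambda_n=0$ and, more generally, every sequence for which $\tau$ is bounded.

The penalization matrix is the symmetric $n\times n$ matrix $D$ given by

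$$u^\top Du=n^{-2\gamma/d}\min\{J(s):s\in\mathcal S_n,\ s(z_i)=u_i\text{ for all }i\}. \tag{2}$$

It is well defined w.p.a.1, by Lemma 1(e). The smoother matrix is $R=(I+\tau D)^{-1}$. Thus $I-R=\tau A$, where

$$A=A_\tau=D(I+\tau D)^{-1}.$$

For $\lambda\ge0$ and $p\in\{1,2\}$, we study

$$\hat\theta_p(\lambda)=\frac{x^\top A^py}{x^\top A^px}. \tag{3}$$

For $\lambda>0$, $\hat\theta_1$ minimizes (1). The estimator $\hat\theta_2$ regresses $(I-R)y$ on $(I-R)x$, and is the closed form analyzed in [13]. At $\lambda=0$, (3) is the limit as $\lambda\downarrow0$. For example, take $d=m=1$ and $\mathcal S_n=H^1$, and sort the sample by $z$. Then

$$\hat\theta_1(0)=\frac{\sum_i\Delta x_i\,\Delta y_i/\Delta z_i}{\sum_i(\Delta x_i)^2/\Delta z_i}.$$

Close pairs of design points receive very large weights in this formula. The next section quantifies that effect in general.

## 3. Eigenvalues of the penalization matrix

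Let $\mu_1\ge\dots\ge\mu_n$ and $\eta_1\ge\dots\ge\eta_n$ be the eigenvalues of $D$ and $A$. For $0<t\le1$, define

$$\phi(t)=\begin{cases}t^{-2\gamma},&\gamma<1,\\ t^{-2}/\ln(e/t),&\gamma=1,\\ t^{-2},&\gamma>1,\end{cases}\qquad\qquad \kappa=\frac{d}{2\min(\gamma,1)} .$$

Then $\phi(1)=1$, and $1\le\phi(t)/\phi(t')\le(t'/t)^{d/\kappa}\le(t'/t)^2$ for $t\le t'$. With the convention $1/0=\infty$, put

$$\phi_j=\phi\{(j/n)^{1/d}\},\qquad a_j=\min(\phi_j,1/\tau),\qquad S_q=\sum_{j=1}^na_j^q .$$

For $\gamma\ne1$, this gives $\phi_j=(n/j)^{1/\kappa}$.

**Theorem 1.** *Suppose Assumptions 1(a) and 2 hold.*

*(a) There is $c_0>0$ with the following property. For each $\epsilon>0$ there is $C$ such that, for all large $n$,*

$$\min_{j\le c_0n}\Pr\left(\phi_j/C\le\mu_j\le C\phi_j\right)\ge1-\epsilon .$$

*(b) For every deterministic sequence $\lambda_n\ge0$, and for fixed $q\ge1$ and $j_0\ge1$,*

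$$\|A\|\asymp_p\max_iA_{ii}\asymp_pa_1,\qquad \operatorname{tr}A^q\asymp_p\sum_{j\ge j_0}\eta_j^q\asymp_pS_q .$$

The spectrum thus has a power tail with index $\kappa$. By part (b), the fraction $\operatorname{tr}(I-R)/n$ of residual degrees of freedom tends to zero in probability exactly when $\tau\to0$.

**Remark 1.** The eigenvalue bounds in [13], and those of Utreras [24] for quasi-uniform designs, have no such tail. It is created by the close pairs in a random design. The main difficulty is to show that no other configuration contributes more. When $m$ is large, there are many candidates, such as clusters of points lying near a curve. Lemma 2 handles them all.

## 4. Inference in the partially linear model

Let $w=A^px$, and define

$$V_n=\operatorname{Var}(\hat\theta_p|x,Z)=\frac{\sum_iw_i^2\sigma_i^2}{(x^\top A^px)^2},\qquad \rho_n=\frac{S_{2p}^{1/2}}{S_p}.$$

The Cauchy–Schwarz inequality gives $\rho_n\ge n^{-1/2}$.

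### 4.1. Convergence rates

**Theorem 2.** *Suppose Assumptions 1–3 hold and $\lambda_n$ is undersmoothing. Then $V_n\asymp_p\rho_n^2$ and $\hat\theta_p(\lambda_n)-\theta=O_p(\rho_n)$. Moreover, for some $c>0$,*

$$\liminf_{n\to\infty}\Pr\{|\hat\theta_p(\lambda_n)-\theta|\ge c\rho_n\}>0 .$$

If $\tau$ is bounded away from zero, then $\rho_n\asymp n^{-1/2}$. Otherwise $\rho_n$ is found by comparing sums with integrals. For $\gamma\neq1$ and $\tau\le1/2$,

$$S_q\asymp n\ \ (q<\kappa),\qquad S_q\asymp n\ln a_1\ \ (q=\kappa),\qquad S_q\asymp na_1^{q-\kappa}\ \ (q>\kappa).$$

For $\gamma=1$ and $\lambda=0$, the sum $S_q$ has order $n$ if $q<\kappa$ or $q=\kappa>1$. It has order $n\ln\ln n$ if $q=\kappa=1$, and order $n^{q/\kappa}(\ln n)^{-q}$ if $q>\kappa$. These formulas give Table 2.

**Table 2.** The exact rate $\rho_n$ of the interpolating estimator $\hat\theta_p(0)$.

| | $\gamma\ne1$ | $\gamma=1$ |
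|---|---|---|
| $\kappa>2p$ | $n^{-1/2}$ | $n^{-1/2}$ |
| $\kappa=2p$ | $(\ln n/n)^{1/2}$ | $n^{-1/2}$ |
| $p<\kappa<2p$ | $n^{p/\kappa-1}$ | $n^{p/\kappa-1}(\ln n)^{-p}$ |
| $\kappa=p=2$ | $(\ln n)^{-1}$ | $(\ln n)^{-2}$ |
| $\kappa=p=1$ | $(\ln n)^{-1}$ | $(\ln n\,\ln\ln n)^{-1}$ |
| $\kappa<p$ | $1$ | $1$ |

In particular, $\hat\theta_2(0)$ is inconsistent for $d\le2$. The next theorem shows that the single value $\lambda=0$ decides the behavior over the whole range of penalties.

**Theorem 3.** *Suppose Assumptions 1–3 hold. The following are equivalent.*

*(i) Either $\kappa>2p$, or $\kappa=2p$ and $\gamma=1$.*

*(ii) $\hat\theta_p(0)-\theta=O_p(n^{-1/2})$.*

*(iii) $\sup_{0\le\lambda\le\bar\lambda_n}|\hat\theta_p(\lambda)-\theta|=O_p(n^{-1/2})$.*

For $m=\lfloor d/2\rfloor+1$, we have $(\gamma,\kappa)=(1/2,d)$ if $d$ is odd and $(\gamma,\kappa)=(1,d/2)$ if $d$ is even. For larger $m$, we have $\gamma>1$ and $\kappa=d/2$. This gives the third column of Table 1.

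**Remark 2.** Under (i), $\hat\theta_p(\hat\lambda)$ is root-$n$ consistent for every data-dependent $\hat\lambda\in[0,\bar\lambda_n]$. This includes generalized cross-validation over that interval, which is known to select $\lambda=0$ on occasion [25]. It also includes rules that ignore the heteroskedasticity. The statement concerns the rate only, and we do not claim that $\hat\theta_p(0)$ is efficient.

### 4.2. Asymptotic normality and standard errors

The plug-in standard error in [13] is built from the fitted residuals, which vanish at $\lambda=0$. We use a different one. Let $z_{i'}$ and $z_{i''}$ be the nearest and second nearest neighbors of $z_i$. With $\hat u_i=y_i-x_i\hat\theta_p$, set

$$\hat V_n=\frac{\sum_iw_i^2(\hat u_i-\hat u_{i'})(\hat u_i-\hat u_{i''})}{(x^\top A^px)^2}.$$

**Theorem 4.** *Suppose Assumptions 1–3 hold and $\lambda_n$ is undersmoothing.*

*(a) If $\kappa\ge2p$, or if $\tau\phi_1\to\infty$, then $\hat V_n/V_n\to_p1$ and*

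$$\hat V_n^{-1/2}\{\hat\theta_p(\lambda_n)-\theta\}\to_d\mathcal N(0,1).$$

*(b) Let $\kappa<2p$ and $\tau\phi_1=O(1)$. Suppose $\varepsilon_i$ is bounded and independent of $(x_i,z_i)$, with $\mathrm E\varepsilon_i^4\ne3(\mathrm E\varepsilon_i^2)^2$. Then no subsequence of $V_n^{-1/2}\{\hat\theta_p(\lambda_n)-\theta\}$ converges to $\mathcal N(0,1)$.*

This gives the last column of Table 1. For example, if $d\ge3$ and $m=\lfloor d/2\rfloor+1$, the interval

$$\hat\theta_1(0)\pm1.96\,\hat V_n^{1/2}$$

has asymptotic coverage 95% and length $O_p(n^{-1/2})$. With $\mathcal S_n=H^m$, it involves no knots, penalty or bandwidth, and it uses no knowledge of $\alpha_g$ and $\alpha_h$. We do not identify the limit law in case (b).

### 4.3. Thin-plate splines and kernel methods

With slightly more smoothness, the results for $\hat\theta_1$ hold for any equivalent penalty, including penalties of fractional order. For non-integer $m$, let $J_U$ denote the squared Sobolev–Slobodeckij seminorm of order $m$ on $U$.

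**Theorem 5.** *Let $d\ge2$, let $m>d/2$ be real, and let $\mathcal S_n=H^m(\mathcal Z)$. In (1) and (2), replace $J$ by a fixed quadratic form $\tilde J$ satisfying*

$$cJ(s)\le\tilde J(s)\le C\|s\|^2_{H^m(\mathcal Z)} .$$

*Under Assumption 1, the conclusions of Theorem 1 hold. If Assumption 3 also holds with $\alpha_g,\alpha_h\in(\min(\gamma,1),m)$, then the conclusions of Theorems 2–4 hold for $p=1$.*

This covers the thin-plate penalty on $\mathbb R^d$. It also covers the squared reproducing kernel norm of a Matérn kernel with smoothness $\gamma$ [27, Ch. 10]. In that case $\hat\theta_1$ is generalized least squares with working covariance $K+\lambda I$, where $K$ is the kernel matrix. With $\lambda=0$ and the exponential kernel, the estimator is root-$n$ consistent for $d\ge3$ and has rate $\sqrt{\ln n/n}$ for $d=2$. With $\lambda=0$, $d=2$ and $\gamma>1$, its rate is only $1/\ln n$.

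**Remark 3.** For $d\ge2$ and $\gamma>1$, Theorem 5 shows that the smallest eigenvalue of $K$ has exact order $n^{-2(\gamma+1)/d}$ in probability. The classical lower bound in terms of the separation distance [27, Ch. 12] gives only $n^{-4\gamma/d}$.

## Appendix A

Lemmas 2–4 use *dilated coordinates*, in which $\mathcal Z$ is stretched to $[0,n^{1/d}]^d$. Each design point then has density of order $1/n$, and the factor $n^{-2\gamma/d}$ in (2) disappears. For $\tau>0$,

$$u^\top Au=\min_{s\in\mathcal S_n}\Big[\tau^{-1}\sum_i\{u_i-s(z_i)\}^2+J(s)\Big]. \tag{A.1}$$

Bounds that are uniform in $\tau>0$ extend to $\tau=0$ by continuity. For use in Theorem 5, Lemmas 1(a)–(d), 2 and 3 are proved for all real $m>d/2$ when $d\ge2$.

### A.1. Preliminary lemmas

The first lemma collects standard facts.

**Lemma 1.** *(a) The unit cube contains finitely many disjoint subcubes, called test cubes, with the following property. For any choice of one point $\xi_l$ in each,*

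$$\|s\|_{H^m}^2\le C\Big\{J(s)+\sum_ls(\xi_l)^2\Big\}.$$

*(b) On the unit cube, $|s(z)-s(z')|^2\le C\|s\|^2_{H^m}/\phi(t)$ whenever $\|z-z'\|\le t\le1$.*

*(c) Fix $M$, and let $B_i$ be the closed ball centered at $z_i$ that reaches its $M$th nearest neighbor. Almost surely, no point lies in more than $C$ of these balls.*

*(d) Fix $l\ge0$. Let $\Psi_k$ be smooth functions whose supports have bounded overlap and lie in balls of radii $b_k\le1$. Suppose $|\partial^\ell\Psi_k|\le\Lambda_kb_k^{-|\ell|}$ for $|\ell|\le\lceil l\rceil$. Then*

$$\Big\|\sum_ku_k\Psi_k\Big\|^2_{H^l(\mathbb R^d)}\le C\sum_ku_k^2\Lambda_k^2b_k^{d-2l}.$$

*(e) Let $\mathcal S_n$ be the B-spline space of Assumption 2. W.p.a.1 there is a linear projection $\mathcal P:H^m\to\mathcal S_n$ that preserves values at the design points. On each knot cell $U$, the function $\mathcal Ps$ depends only on $s$ in a surrounding box $U'$ of diameter $O(1/k_n)$, and $J_U(\mathcal Ps)\le CJ_{U'}(s)$.*

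**Proof.** (a) Take interior points that are unisolvent for the polynomials of degree less than $m$. Surround them by cubes so small that the interpolation determinant stays away from zero. There is a polynomial $\pi$ of degree less than $m$ with $\|s-\pi\|^2_{H^m}\le CJ(s)$ [9]. Bound $\pi$ by its values at the $\xi_l$, and use $H^m\subset L^\infty$.

(b) Extend $s$ to $\mathbb R^d$ and apply Cauchy–Schwarz to the Fourier inversion formula. The claim follows from

$$\int\min(1,t^2\|v\|^2)(1+\|v\|^2)^{-m}dv\le C/\phi(t).$$

(c) We use Stone's argument [23]. Cover $\mathbb R^d$ by a fixed number of cones with apex $z$ and angular diameter less than $\pi/3$. Within one cone, consider the centers whose balls contain $z$. The ball of the center farthest from $z$ contains all the other centers, so there are at most $M+1$ of them.

(d) For integer $l$ this follows from the bounded overlap. For other $l$, interpolate the linear map $u\mapsto\sum_k u_k\Psi_k$ between the orders $0$ and $\lceil l\rceil$.

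(e) Two design points lie within $C/k_n$ of each other with probability $O(n^2/k_n^d)$. So, w.p.a.1, each B-spline support contains at most one design point. Choose a B-spline $N_i$ with $N_i(z_i)\ge r^{-d}$. Let $\mathcal Q$ be a local quasi-interpolation projector onto $\mathcal S_n$ that is bounded in the supremum norm [20, Ch. 12]. Set

$$\mathcal Ps=\mathcal Qs+\sum_i(s-\mathcal Qs)(z_i)\,N_i/N_i(z_i).$$

This is a local projection that preserves the design values and is locally bounded in the supremum norm. Choose a polynomial $\pi$ of degree less than $m$ with $\sup_{U'}|s-\pi|^2\le Ck_n^{-2\gamma}J_{U'}(s)$. The inverse inequality for polynomials then gives

$$J_U(\mathcal Ps)=J_U\{\mathcal P(s-\pi)\}\le Ck_n^{2\gamma}\sup_{U'}|s-\pi|^2\le CJ_{U'}(s).\qquad\square$$

When $\mathcal S_n=H^m$, we let $\mathcal P$ be the identity. In either case, if $s\in H^m$ has the vector of design values $\mathbf s$, then in the original coordinates

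$$\mathbf s^\top D\,\mathbf s\le Cn^{-2\gamma/d}\|s\|^2_{H^m(\mathcal Z)}. \tag{A.2}$$

The next lemma dominates $D$ by a diagonal matrix whose entries have the tail produced by pairs alone.

**Lemma 2.** *There are identically distributed variables $\omega_1,\dots,\omega_n$ such that $D\le C\operatorname{diag}(\omega_i)$ w.p.a.1, and*

$$\Pr\{\omega_i>\phi(t)\}\le Ct^d,\qquad 0<t\le1 .$$

**Proof.** We construct functions $\psi_i$ with $\psi_i(z_j)=1\{i=j\}$ and

$$\Big\|\sum_iu_i\psi_i\Big\|^2_{H^m(\mathbb R^d)}\le C\sum_iu_i^2\omega_i \tag{A.3}$$

in dilated coordinates. Up to a constant, the left side dominates the right side of (A.2), so (A.3) gives the matrix bound. Each $\psi_i$ will be supported in a ball of the kind in Lemma 1(c), so the supports have bounded overlap.

Fix $i$ and translate $z_i$ to the origin. Let $\zeta_1,\zeta_2,\dots$ be the other design points, at distances $r_1<r_2<\cdots$, and put $\bar r_j=\min(r_j,1)$. Let $L_j(z)=1-z^\top\zeta_j/r_j^2$, so that $L_j(0)=1$ and $L_j(\zeta_j)=0$. Fix a smooth $\chi$ that equals $1$ on $\|z\|\le1/2$ and $0$ on $\|z\|\ge1$.

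*Case $\gamma<1$.* Take $\psi_i=\chi(\cdot/\bar r_1)$, $\omega_i=\phi(\bar r_1)$ and $Q=1$. Lemma 1(d) gives (A.3).

*Case $\gamma=1$.* Here $m\ge2$. Put $\omega_i=\phi(\bar r_1)/\bar r_2$. If $r_1\ge\bar r_2/4$, take $\psi_i=\chi(\cdot/\bar r_1)$. Its cost in Lemma 1(d) is $C\bar r_1^{-2}\le C\omega_i$. Otherwise let $N=\lfloor\log_2(\bar r_2/r_1)\rfloor$ and $b_k=2^kr_1$, and take

$$\psi_i=\frac1N\sum_{k=1}^NL_1\,\chi(\cdot/b_k).$$

The second derivatives of the $k$th term are supported in the annulus $b_k/2\le\|z\|\le b_k$. They satisfy the hypothesis of Lemma 1(d) with $\Lambda_k=C/(Nr_1b_k)$. With $l=m-2$, each has cost $C/(Nr_1)^2$, so their total cost is $C/(Nr_1^2)$. Also $\|\psi_i\|^2_{L^2}\le C/(Nr_1^2)$. Since $\ln(e/r_1)\le CN/\bar r_2$, we have $1/(Nr_1^2)\le C\omega_i$. The $H^m$ norm is controlled by the $L^2$ norm and the $H^{m-2}$ norms of the second derivatives, so (A.3) follows. Put $Q=C\bar r_2^{-2/3}$ with $C$ large.

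*Case $\gamma>1$ and $d=1$.* Here $\gamma=3/2$. Take $\psi_i=L_1\chi(\cdot/\bar r_2)$. Its cost is at most $C\omega_i$, where $\omega_i=Q^2/\bar r_1^2$ and $Q=\bar r_2^{-1/2}$.

*Case $\gamma>1$ and $d\ge2$.* Let $M=\lceil m\rceil\ge3$ and $b=\bar r_{M+1}$, and note that $M-1\ge\gamma$. The function $\chi(\cdot/b)\prod_{j:r_j<b}L_j$ has the required values. Its cost is at most

$$Cb^{-2\gamma}\prod_{j\le M}(b/\bar r_j)^2\le C\prod_{j\le M}\bar r_j^{-2}.$$

If $r_2<1$, there is a second choice. Let $\vartheta$ be the angle between $\zeta_1$ and $\zeta_2$. The line through these two points lies at distance at least $r_1\sin\vartheta/2$ from the origin. Hence $L_1L_2$ can be replaced by a single affine function that equals $1$ at the origin, vanishes at both points, and has gradient of norm at most $2/(r_1\sin\vartheta)$. Because $M-1\ge\gamma$, the cost is then at most $C(r_1\sin\vartheta)^{-2}\prod_{j=3}^M\bar r_j^{-2}$. Taking the cheaper choice gives (A.3) with

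$$\omega_i=Q^2/\bar r_1^2,\qquad Q=\frac1{\max(\bar r_2,\sin\vartheta)}\prod_{j=3}^M\frac1{\bar r_j}.$$

*Tail bound.* In every case, $\omega_i>\phi(t)$ implies $r_1<1$ and $r_1\le tQ$. For $\gamma=1$, this uses $\phi(t)/\phi(t')\ge c(t'/t)^{3/2}$ for $t\le t'$. The variable $Q$ depends on $\zeta_1$ only through the direction $e=\zeta_1/r_1$.

Set $M=2$ in the first three cases, and split the event according to the number $j$ of points among $\zeta_1,\dots,\zeta_M$ that lie in the unit ball. The joint density of $(\zeta_1,\dots,\zeta_j)$ is at most $n^j(C/n)^j$. Integrating first over $r_1$, we get

$$\Pr\{\omega_i>\phi(t)\}\le Ct^d\sum_{j=1}^M\int_{r_2<\dots<r_j<1}Q^d\,de\,d\zeta_2\cdots d\zeta_j ,$$

where $\bar r_l=1$ for $l>j$. In the first three cases, $Q^d\le C\bar r_2^{-2d/3}$ is integrable. In the last case, integration over $\zeta_3,\dots,\zeta_j$ gives a factor of at most $C\ln^M(e/r_2)$. Since $d\ge2$,

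$$\int\max(r_2,\sin\vartheta)^{-d}\,de\le r_2^{1/2-d}\int(\sin\vartheta)^{-1/2}de\le Cr_2^{1/2-d}.$$

Finally, $r_2^{1/2-d}\ln^M(e/r_2)$ is integrable over the unit ball. $\square$

Lemma 3 is the matching lower bound.

**Lemma 3.** *Let $0<t\le1$. With probability at least $1-Ce^{-cnt^d}$, there is a set $\mathcal I$ of at least $cnt^d$ indices with the following property. Whenever $D$ is defined, for all $\tau\ge0$ and all $u$ supported on $\mathcal I$,*

$$u^\top Au\ge c\min\{\phi(t),1/\tau\}\|u\|^2 .$$

**Proof.** Cut the dilated cube into $\lfloor n^{1/d}\rfloor^d$ equal cells, whose side lies in $[1,2]$. Call a cell *good* if each of its test cubes contains a design point $\xi_l$, and the cell contains a further design point $z_i$ within distance $t$ of $\xi_1$. Let $\mathcal I$ contain one such index $i$ from each good cell.

If $u$ is supported on $\mathcal I$, it vanishes at all the $\xi_l$. In a good cell $U$, write

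$$u_i=\{u_i-s(z_i)\}+\{s(z_i)-s(\xi_1)\}+s(\xi_1).$$

Lemma 1(a) and (b) give

$$u_i^2\le C\sum_{z_j\in U}\{u_j-s(z_j)\}^2+CJ_U(s)/\phi(t).$$

Summing over cells and using (A.1), we obtain $\|u\|^2\le C\{\tau+1/\phi(t)\}u^\top Au$.

To count the good cells, take a Poisson number of points, with mean $n/2$, from the start of the i.i.d. sequence. They all belong to the design except with probability $e^{-cn}$. For these points, the cells are good independently, each with probability at least $ct^d$. Adding points keeps a good cell good. The Chernoff bound completes the proof. $\square$

Eigenvalue bounds alone do not control the bias under Assumption 3. We also need $A$ to be local.

**Lemma 4.** *Let $b_n=\ln^2n$. W.p.a.1, for all $0\le\tau\le1$ and all $i,j$,*

$$|A_{ij}|\le C\|A\|\exp(-c\|z_i-z_j\|/b_n),$$

*where distance is measured in dilated coordinates.*

**Proof.** Cut the dilated cube into equal cells of side $b\in[b_n,2b_n]$. W.p.a.1, every test cube of every cell contains a design point. Let $\tau>0$, and let $s=s_i$ attain the minimum in (A.1) when $u$ is the $i$th unit vector. Define

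$$\mathcal E(U)=\tau^{-1}\sum_{z_j\in U}\{u_j-s(z_j)\}^2+J_U(s).$$

The total mass of $\mathcal E$ is $A_{ii}$.

Let $U_l$ be the union of the cells whose index differs from that of the cell of $z_i$ by at least $l$ in some coordinate. For $l\ge1$, take a smooth $\chi$ with $0\le\chi\le1$ that equals $1$ off $U_{l+2}$ and $0$ on $U_{l+3}$, with $|\partial^\ell\chi|\le Cb^{-|\ell|}$. On each cell $U\subset U_1$, the Leibniz rule and the rescaled Lemma 1(a) give

$$J_U(\chi s)\le C\Big\{J_U(s)+b^{-2\gamma}\sum_{z_j\in U}s(z_j)^2\Big\}\le C\mathcal E(U),$$

because $u$ vanishes there and $b^{-2\gamma}\le1/\tau$.

The competitor $\mathcal P(\chi s)$ equals $s$ off $U_{l+1}$ and has design values $\chi(z_j)s(z_j)$. Minimality of $s$ and Lemma 1(e) therefore yield

$$\mathcal E(U_{l+3})\le\mathcal E(U_{l+1})\le\tau^{-1}\sum_{z_j\in U_{l+1}}(\chi s)(z_j)^2+CJ_{U_l}(\chi s)\le C\{\mathcal E(U_l)-\mathcal E(U_{l+3})\}.$$

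Iterating gives $\mathcal E(U_l)\le Ce^{-cl}A_{ii}$.

The minimizer in (A.1) is linear in $u$. Hence $A_{ij}$ is the bilinear form associated with (A.1), evaluated at the solutions for $i$ and $j$. Split the domain into the points nearer to $z_i$ and those nearer to $z_j$. On each part, one of the two solutions has exponentially small energy. Cauchy–Schwarz on each part gives the claim. $\square$

We now return to the original coordinates. For $0\le\lambda\le n$, put $\delta=\max\{n^{-1/d},(\lambda/n)^{1/(2m)}\}$.

**Lemma 5.** *Let $u\in\mathcal C^\alpha(\mathcal Z)$ with $0<\alpha\le m$, and let $\mathbf u$ be its vector of design values. W.p.a.1, for all $\lambda\in[0,n]$ and $q\in\{1,2,4\}$,*

$$\mathbf u^\top A^q\mathbf u\le\begin{cases}C\delta^{2\alpha}\operatorname{tr}A^q,&\tau>1,\\ (\ln n)^C\delta^{2\alpha}\operatorname{tr}A^q,&\tau\le1.\end{cases}$$

**Proof.** Extend $u$, and mollify it at scale $\delta$ with a kernel that reproduces polynomials of degree less than $m$. This gives a function $s$ with

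$$\sup|u-s|\le C\delta^\alpha,\qquad \|s\|_{H^m}\le C\delta^{\alpha-m}. \tag{A.4}$$

Lemma 3 with $t=1$ shows that, w.p.a.1, $\operatorname{tr}A^q\ge cn\min(1,\tau^{-q})$ for all $\tau$.

*Case $\tau>1$.* Here $\lambda=n\delta^{2m}$ and $0\le\tau A\le I$. By (A.2) and (A.4),

$$\mathbf u^\top(\tau A)^q\mathbf u\le\mathbf u^\top(\tau A)\mathbf u\le\|\mathbf u-\mathbf s\|^2+\tau\,\mathbf s^\top D\mathbf s\le Cn\delta^{2\alpha}. \tag{A.5}$$

This proves the first bound.

*Case $\tau\le1$.* Here $\delta=n^{-1/d}$. Let $\mathcal N_i=\{j:\|z_j-z_i\|\le b_n^2\delta\}$. By the Chernoff bound, $\max_i|\mathcal N_i|\le Cb_n^{2d}$ w.p.a.1. Fix a large constant $B$. By Lemma 4, $|(A^l)_{ij}|\le n^{-B}\|A\|^l$ for $j\notin\mathcal N_i$ and $l=1,2$.

The matrix $A$ annihilates the design values of polynomials of degree less than $m$. We may therefore subtract the Taylor polynomial of $u$ at $z_i$ and obtain

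$$|(A^l\mathbf u)_i|\le C(b_n^2\delta)^\alpha|\mathcal N_i|^{1/2}\{(A^{2l})_{ii}\}^{1/2}+Cn^{1-B}\|A\|^l .$$

Squaring and summing over $i$ proves the claim for $q=2$ and $q=4$.

For $q=1$, (A.2) and (A.4) give $\mathbf s^\top A\mathbf s\le Cn\delta^{2\alpha}\le C\delta^{2\alpha}\operatorname{tr}A$. Using $2|A_{ij}|\le A_{ii}+A_{jj}$ for $j\in\mathcal N_i$, we also have

$$(\mathbf u-\mathbf s)^\top A(\mathbf u-\mathbf s)\le C\delta^{2\alpha}\sum_{i,j}|A_{ij}|\le Cb_n^{2d}\delta^{2\alpha}\operatorname{tr}A .\qquad\square$$

### A.2. Proof of theorems

**Proof of Theorem 1.** (a) By Lemma 2 and the min–max principle, $\mu_j$ is at most $C$ times the $j$th largest $\omega_i$. By Markov's inequality, that order statistic exceeds $\phi(t)$ with probability at most $Cnt^d/j$. Take $t^d=\epsilon j/n$. Then $\phi(t)\le\epsilon^{-2/d}\phi_j$, which gives the upper bound.

For the lower bound, apply Lemma 3 with $\tau=0$ and $t^d=\min(1,Lj/n)$. If $L$ is large and $c_0$ is small, then $|\mathcal I|\ge j$ except with probability $Ce^{-c\min(n,L)}$. In that event, $\mu_j\ge c\phi(t)\ge cL^{-2/d}\phi_j$.

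(b) The eigenvalue $\eta_j=\mu_j/(1+\tau\mu_j)$ is within a factor of two of $\min(\mu_j,1/\tau)$. Part (a) therefore gives $\|A\|\asymp_pa_1$. Lemma 3, applied to a unit vector with $t^d=L/n$, gives the same order for $\max_iA_{ii}$.

For $0<v\le\phi_1$, Lemma 2 gives $n\Pr(\omega_1>v)\le C\#\{j:\phi_j\ge v\}$. Integrating against $qv^{q-1}dv$ over $(0,a_1)$ yields $\mathrm E\sum_i\min(\omega_i,a_1)^q\le CS_q$. Since $\max_i\omega_i=O_p(\phi_1)$, it follows that

$$\operatorname{tr}A^q\le C\sum_i\min(\omega_i,1/\tau)^q=O_p(S_q). \tag{A.6}$$

For the lower bound, let $S'=\sum_{j_0\le j\le c_0n}a_j^q$. The $a_j$ are nonincreasing and $a_{j_0}\ge j_0^{-2/d}a_1$, so $S'\asymp S_q$. By part (a), the indices with $\mu_j<\phi_j/C$ contribute at most $\epsilon S'$ to $S'$ in expectation. With probability at least $1-2\epsilon$, the remaining indices thus contribute at least $S'/2$. In that event, $\sum_{j\ge j_0}\eta_j^q\ge(2C)^{-q}S'/2$. $\square$

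In the remaining proofs, $G$ and $H$ are the vectors of design values of $g$ and $h$. We fix orthonormal eigenvectors $v_1,\dots,v_n$ of $D$, ordered as the $\mu_j$ and depending only on $Z$. Assumption 1(b) implies

$$\mathrm E\{(u^\top\varepsilon)^4|x,Z\}\le C\|u\|^4,\qquad \mathrm E\{(u^\top\nu)^4|Z\}\le C\|u\|^4, \tag{A.7}$$

for any vector $u$ that is a function of the conditioning variables.

**Proof of Theorem 2.** Recall that $\lambda_n=o(\bar\lambda_n)$ and $\alpha_g+\alpha_h>d/2$. Lemma 5, Theorem 1 and Cauchy–Schwarz then give, for $q\in\{p,2p\}$,

$$G^\top A^qG+H^\top A^qH=o_p(S_q),\qquad H^\top A^pG=o_p(n^{-1/2}S_p). \tag{A.8}$$

First, we show that

$$x^\top A^qx\asymp_pS_q,\qquad q\in\{p,2p\}. \tag{A.9}$$

By (A.8), it suffices to prove this with $\nu$ in place of $x$. The upper bound follows from $\mathrm E(\nu^\top A^q\nu|Z)\le C\operatorname{tr}A^q$.

For the lower bound, let $\Pi_j$ be the projection onto the span of $v_1,\dots,v_j$. Given $Z$, the form $\nu^\top\Pi_j\nu$ has mean at least $cj$ and variance at most $Cj$. Let $j_0$ be a power of two. Apply Chebyshev's inequality along the powers of two, and use monotonicity in $j$. With probability at least $1-C/j_0$, we get $\nu^\top\Pi_j\nu\ge cj$ for all $j\ge j_0$. In that event, with $\eta_{n+1}=0$,

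$$\nu^\top A^q\nu=\sum_j(\eta_j^q-\eta_{j+1}^q)\,\nu^\top\Pi_j\nu\ge c\sum_{j\ge j_0}\eta_j^q .$$

Since $j_0$ is arbitrary, Theorem 1(b) proves (A.9). In particular $\|w\|^2\asymp_pS_{2p}$, and so $V_n\asymp_p\rho_n^2$.

Second, write

$$\hat\theta_p-\theta=\frac{w^\top\varepsilon+\nu^\top A^pG+H^\top A^pG}{x^\top A^px}.$$

Given $Z$, the middle term in the numerator has mean zero and variance at most $CG^\top A^{2p}G$. Also $n^{-1/2}S_p\le S_{2p}^{1/2}$. By (A.8), the last two terms in the numerator are therefore $o_p(S_{2p}^{1/2})$. Hence

$$V_n^{-1/2}(\hat\theta_p-\theta)=T_n+o_p(1),\qquad T_n=\frac{w^\top\varepsilon}{(\sum_iw_i^2\sigma_i^2)^{1/2}}. \tag{A.10}$$

Given $(x,Z)$, the variable $T_n$ has mean zero, variance one and bounded fourth moment. Thus $T_n=O_p(1)$, and the Paley–Zygmund inequality gives $\Pr(T_n^2\ge1/2\,|\,x,Z)\ge c$. Both remaining claims follow. $\square$

**Proof of Theorem 3.** Clearly (iii) implies (ii). If (i) fails, Table 2 gives $\sqrt n\rho_n\to\infty$ at $\lambda=0$, so (ii) fails by Theorem 2. It remains to show that (i) implies (iii).

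We use the following maximal inequality [2, Theorem 10.2]. Suppose that $\mathrm E(\sum_{j\in F}X_j)^4\le(\sum_{j\in F}b_j)^2$ for every interval of indices $F$, where $b_j\ge0$. Then

$$\Pr\Big(\max_l\Big|\sum_{j\le l}X_j\Big|\ge t\Big)\le Ct^{-4}\Big(\sum_jb_j\Big)^2 .$$

By (A.7), this applies conditionally to $X_j=(v_j^\top u)(v_j^\top\varepsilon)$, with $b_j=C(v_j^\top u)^2$. It also applies with $\nu$ in place of $\varepsilon$.

Let $\mathcal B$ be the set of matrices $\sum_j\beta_jv_jv_j^\top$ for which $(\beta_j)$ is a monotone sequence in $[0,1]$. Summation by parts gives, for $u$ as in (A.7),

$$\sup_{B\in\mathcal B}|u^\top B\varepsilon|=O_p(\|u\|),\qquad \sup_{B\in\mathcal B}|u^\top B\nu|=O_p(\|u\|). \tag{A.11}$$

*Range $\tau\le1$.* Here $A^p=D^pB$, where $B=(I+\tau D)^{-p}\in\mathcal B$. Under (i), $S_p\asymp S_{2p}\asymp n$ at $\lambda=0$. So (A.8) and (A.9) show that $\|D^px\|$ and $\|D^pG\|$ are $O_p(\sqrt n)$. By (A.11), $x^\top A^p\varepsilon$ and $G^\top A^p\nu$ are $O_p(\sqrt n)$ uniformly in $\tau$. Lemma 5 at $\lambda=0$ gives

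$$|H^\top A^pG|\le(H^\top D^pH)^{1/2}(G^\top D^pG)^{1/2}=o_p(\sqrt n).$$

The denominator of (3) is at least $x^\top A_1^px$, which has exact order $n$ by (A.9) at $\tau=1$.

*Range $\tau>1$ with $\lambda\le\bar\lambda_n$.* In (3), replace $A^p$ by $B=(\tau A)^p\in\mathcal B$. By (A.11), $x^\top B\varepsilon$ and $G^\top B\nu$ are uniformly $O_p(\sqrt n)$. By (A.5),

$$|H^\top BG|\le Cn\delta^{\alpha_g+\alpha_h}\le C\sqrt n .$$

The denominator is again at least $x^\top A_1^px$. This proves (iii). $\square$

**Proof of Theorem 4.** (a) First, we show that

$$S_{2p}/a_1^{2p}\to\infty. \tag{A.12}$$

If $\kappa\ge2p$, this follows from $a_j/a_1\ge\phi_j/\phi_1\ge j^{-1/\kappa}$. If $\tau\phi_1\to\infty$, it follows because, for each fixed $j$, eventually $a_j=a_1$. Since $S_{2p}\le a_1^pS_p$, we also get $\rho_n^2\le a_1^{2p}/S_{2p}\to0$. So $\hat\theta_p$ is consistent.

Second, (A.7), Theorem 1 and (A.12) give

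$$\mathrm E\Big\{\sum_i(A^p\nu)_i^4\Big|Z\Big\}\le C\sum_i\{(A^{2p})_{ii}\}^2\le C\|A\|^{2p}\operatorname{tr}A^{2p}=o_p(S_{2p}^2).$$

By (A.8), $\|A^pH\|^4=o_p(S_{2p}^2)$. Hence $\sum_iw_i^4/\|w\|^4\to_p0$. Lyapunov's theorem, applied conditionally on $(x,Z)$, gives $T_n\to_d\mathcal N(0,1)$.

Third, consider $\hat V_n$. Given $(x,Z)$, the product $(\varepsilon_i-\varepsilon_{i'})(\varepsilon_i-\varepsilon_{i''})$ has mean $\sigma_i^2$ and bounded variance. By Lemma 1(c), each triple $\{i,i',i''\}$ meets only a bounded number of the other triples. The sum of these products, weighted by $w_i^2$, therefore has conditional variance at most $C\sum_iw_i^4$. It follows that

$$\sum_iw_i^2(\varepsilon_i-\varepsilon_{i'})(\varepsilon_i-\varepsilon_{i''})=\sum_iw_i^2\sigma_i^2+o_p(S_{2p}).$$

Next, $\hat u_i-\hat u_{i'}=\varepsilon_i-\varepsilon_{i'}+\Delta_i$, where

$$\Delta_i=g(z_i)-g(z_{i'})-(x_i-x_{i'})(\hat\theta_p-\theta).$$

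The differences of $g$ are uniformly $o_p(1)$, because $\max_i\|z_i-z_{i''}\|\to_p0$. By Cauchy–Schwarz and (A.7),

$$\mathrm E\{w_i^2(x_i-x_{i'})^2|Z\}\le C\{(A^{2p})_{ii}+(A^pH)_i^2\}.$$

Consistency of $\hat\theta_p$ then gives $\sum_iw_i^2\Delta_i^2=o_p(S_{2p})$, while $\sum_iw_i^2(\varepsilon_i-\varepsilon_{i'})^2=O_p(S_{2p})$. The same bounds hold with $i''$ in place of $i'$. Cauchy–Schwarz now yields $\hat V_n/V_n\to_p1$, and (A.10) completes the proof of (a).

(b) Here $a_1\asymp\phi_1$, and $\phi_j/\phi_1\le j^{-1/\kappa}(1+\ln j)$. Since $2p>\kappa$, it follows that $S_{2p}\asymp a_1^{2p}$.

Let $i$ maximize $A_{ii}$. By Jensen's inequality, $(A^{2p})_{ii}\ge(A_{ii})^{2p}$. The Paley–Zygmund inequality and (A.7) give

$$\Pr\{(A^p\nu)_i^2\ge c(A_{ii})^{2p}\,|\,Z\}\ge c .$$

Moreover, $A_{ii}\asymp_pa_1$, $\|A^pH\|=o_p(a_1^p)$ and $\|w\|=O_p(a_1^p)$. So $w_i^2\ge c\|w\|^2$ with probability bounded away from zero. Consequently

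$$\mathrm ET_n^4-3=\Big\{\frac{\mathrm E\varepsilon_1^4}{(\mathrm E\varepsilon_1^2)^2}-3\Big\}\,\mathrm E\Big(\frac{\sum_jw_j^4}{\|w\|^4}\Big)+o(1)$$

is bounded away from zero for large $n$. Here $T_n$ and the last ratio are set to zero on the vanishing event where they are undefined.

The errors are bounded, so $T_n^4$ is uniformly integrable by Hoeffding's inequality. Hence no subsequence of $T_n$ converges to $\mathcal N(0,1)$. By (A.10), this proves (b). $\square$

**Proof of Theorem 5.** Lemma 3 remains valid because $\tilde J\ge cJ$. The bound (A.2), and with it Lemma 2, remains valid because $\tilde J\le C\|\cdot\|_{H^m}^2$. Theorem 1 uses only these two lemmas.

The approximation (A.4) holds for real $m>\alpha$, so (A.5) is unchanged. Only the case $\tau\le1$ of Lemma 5 needs a substitute. The map $v\mapsto v/(1+\tau v)$ is operator monotone, so Lemma 2 gives $A\le C\operatorname{diag}\{\min(\omega_i,1/\tau)\}$. Split $\mathbf u=\mathbf s+(\mathbf u-\mathbf s)$. Then (A.2), (A.4) and (A.6) give

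$$\mathbf u^\top A\mathbf u\le Cn^{-2\alpha/d}\Big\{n+\sum_i\min(\omega_i,1/\tau)\Big\}=O_p(n^{-2\alpha/d}S_1).$$

For $\tau\le1$ we have $S_1\le S_2$, and therefore

$$\mathbf u^\top A^2\mathbf u\le\|A\|\,\mathbf u^\top A\mathbf u=O_p(\phi_1n^{-2\alpha/d}S_2).$$

This is $o_p(S_2)$, because $\phi_1\le n^{2\min(\gamma,1)/d}$ and $\alpha>\min(\gamma,1)$.

For $p=1$, these two bounds give (A.8), as well as the bound at $\lambda=0$ used in the proof of Theorem 3. The proofs of Theorems 2–4 make no other use of Lemmas 4 and 5. $\square$
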